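# Near-Optimal Convergence Time of Back-Pressure Rate Control for Multicast with Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Back-pressure rate control for multicast with intra-session network coding is known to converge to the optimum. In this paper, we determine up to logarithmic factors how fast a distributed controller can converge. We consider fixed directed networks, with synchronous messages between neighbors and exact local computation. For nonnegative concave utilities, we give a deterministic algorithm that attains $1-\epsilon$ times the best utility achievable on paths of at most $h$ hops, in $O(h\epsilon^{-1}\log^7W)$ rounds. Here $W$ bounds the network size, the number of destinations, $h$, $1/\epsilon$, and the ranges of the capacities and utilities. In each round a link carries $O(\log W)$ numbers per session and destination. We also show that $\Omega(h/\epsilon)$ rounds are necessary for $h\ge2$ and $\epsilon\le 1/40$.

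**Index Terms**—Rate control, Network coding, Multicast, Back-pressure, Convergence time.

## I. INTRODUCTION

With network coding, the destinations of a multicast session can share a link instead of competing for it [3]. This makes multicast rate control a convex problem. Chen, Ho, Low, Chiang and Doyle [1] gave two distributed algorithms for it, one for given coding subgraphs and one that finds the subgraphs by back-pressure. They proved that both converge to the optimum [1, Theorems 4 and 5], but gave no bound on the time needed.

In this paper, we ask how this time must depend on the network, and in particular on the number of destinations. Each destination has its own flow and its own prices. If each of them is regularized at the full price scale of the session, the usual error bounds add up over the destinations. Yet the optimal prices of all destinations together sum only to the marginal utility of the session.

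Our algorithm learns how to divide this price scale while it runs. At a fast timescale, links schedule by back-pressure, and the price at a node is its queue length divided by the traffic through it. At a slow timescale, each source moves weight toward destinations that are losing traffic. The weights of a session sum to at most two, however many destinations it has.

The main contribution is a convergence time of $O(h\epsilon^{-1}\log^7W)$ rounds for nonnegative concave utilities, measured against the best solution with paths of at most $h$ hops (Theorem 6). The numbers of nodes, sessions and destinations enter only through $\log W$. Taking $h$ to be the number of nodes minus one gives the global optimum of [1, Theorem 5] as the benchmark. Taking $h$ to be the depth of the given trees gives a benchmark at least as large as that of [1, Theorem 4]. Logarithmic utilities are covered with an additive guarantee and one more logarithmic factor. Theorem 7 shows that the factor $h/\epsilon$ cannot be improved.

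## II. RELATED WORK

Utility maximization [8] and back-pressure [7] were applied to coded multicast in [1], [2], [4], [6]. For unicast traffic, Yu and Neely [9] obtain an $O(1/t)$ utility gap, and Wang and Shroff [10] obtain linear convergence. Their constants depend on the instance. A linear rate eventually beats ours on a fixed network, but by Theorem 7 it cannot hold uniformly over networks.

Local algorithms for unicast multicommodity flow go back to Awerbuch and Leighton [11]. Awerbuch and Khandekar [12] need $h\cdot\mathrm{poly}(1/\epsilon,\log|L|)$ rounds, in a model where sources read the loads of distant links. Haeupler, Hershkowitz and Saranurak [13] compute nearly integral $h$-hop flows with short messages in $\tilde O(h^{17}/\epsilon^9)$ rounds. These works do not treat coding. Packing programs can also be solved by gathering whole neighborhoods at one node [16], which needs unbounded messages.

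The closest accelerated methods are the following. Diakonikolas and Kornowski [14] solve explicit packing programs in $\tilde O(1/\epsilon)$ parallel iterations. Written as a packing program over routes, our problem has a column for every tuple of paths, one to each destination, so it is exponentially large. Chen, Graur and Sidford [15] obtain a $1/\epsilon$ rate for directed multicommodity flow with a centralized algorithm. We know of no earlier controller for coded multicast, with messages of back-pressure type, whose convergence time is linear in $h/\epsilon$ and polylogarithmic in the network size and the number of destinations.

We borrow several tools. The regularizer of a single flow is an adaptation of Sherman's area-convex regularizer [17]. The fast loop combines ideas from [18], [19] with a reflected correction [20]. Proximal steps were used for multipath rate control in [21], and the weights come from the polynomial potential of online learning [22]. What we add is the coupling of the destinations through these weights, and its analysis in Lemma 5 and Theorem 2.

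## III. MODELS AND PROBLEM FORMULATIONS

### A. Network and Coding Model

We use the model of [1]. The network has nodes $N$, directed links $L$ and capacities $c_l$. Session $m$ has a source $s_m$, a nonempty set $D_m\not\ni s_m$ of destinations, a set $L_m\subseteq L$ of permitted links, and a utility $U_m$. A *solution* assigns it a rate $x_m$ and physical flows $f_{m,l}\ge0$ on $L_m$. It is *feasible* if $\sum_mf_{m,l}\le c_l$ for every link and, for every $d\in D_m$, the capacities $f_m$ can carry a flow of value $x_m$ from $s_m$ to $d$. The following known result justifies this definition.

*Theorem 1 ([3], [4, Theorem 1]):* If $f_m$ can carry such a flow to each $d\in D_m$, then some network code multicasts at a rate arbitrarily close to $x_m$ while using the links at rates arbitrarily close to $f_m$.

Random linear codes suffice [5], so a controller only has to find $x$ and $f$.

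### B. Multicast with and without Given Coding Subgraphs

A feasible solution is *$h$-hop* if each of the above flows can be chosen as a sum of flows on paths of at most $h$ links. Let $\mathrm{OPT}_h$ be the supremum of $\sum_mU_m(x_m)$ over these solutions. If $L_m=L$, then $\mathrm{OPT}_{|N|-1}$ is the optimum of problem **P2** of [1].

In problem **P1** of [1], a session sends on given trees, and trees that share a link have disjoint sets of destinations below it. Let $L_m$ be the union of the trees and $h$ their largest depth. On each link, at most one tree carries traffic for a given destination. Hence every feasible point of **P1** is an $h$-hop solution, and $\mathrm{OPT}_h$ is at least the optimum of **P1**. Our output uses only $L_m$, but it need not follow the trees or be $h$-hop itself.

### C. Communication Model

In each synchronous round, the endpoints of a link exchange messages in both directions. Nodes use exact arithmetic and can solve convex programs in their own variables. They know the parameters of the algorithm and their incident links. Initially a session is known only to its source and, if $L_m\neq L$, to the endpoints of its permitted links. Sources output $x$, and tails of links output $f$.

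## IV. DISTRIBUTED ALGORITHM

In this section, each rate has a limit $x_m\le a_m$. The utility $U_m$ is concave, nondecreasing and continuously differentiable on $[0,a_m]$, with $U_m'\le v_m/2$. Section V removes the limits and the bounds on the slopes.

Fix a number $K$ of epochs and an offset $\delta\in(0,1]$. Let $W\ge2$ bound $|N|$, $|L|$, $\sum_m|D_m|$, $h$, $K$, $1/\delta$ and all $c_l,a_m,v_m,1/v_m$. Put
$$\Lambda=4\ln W,\quad C=1200,\quad A=b\Lambda^3h,\quad\Gamma=b\Lambda A,$$
where $b$ is a sufficiently large absolute constant. We write $\|\cdot\|$ for the $\ell_1$ norm.

### A. Two-Timescale Distributed Algorithm

Remove from $L_m$ every link whose tail cannot be reached from $s_m$ within $h-1$ permitted links. This loses no $h$-hop solution. Let $N_m$ consist of $s_m$ and the remaining endpoints, and add a virtual link $0$ that enters $s_m$.

A *commodity* is a pair $(m,d)$ with $d\in D_m$. Its state $u=(g,q)$ consists of flows $g_l\ge0$ on $L_m\cup\{0\}$, with $g_0=x_m$, and prices $q_i\in[0,1]$ on $N_m\setminus\{d\}$. We omit $m,d$ when discussing one commodity. Let $(Bg)_i$ be inflow minus outflow at $i\in N_m\setminus\{d\}$, and let $|B|$ be the entrywise absolute value of $B$. With $\sigma_0=\delta$ and $\sigma_l=\delta/|L|$ for $l\ne0$, put
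$$G=g+\sigma,\quad X=x+\delta,\quad S=|B|G,\quad \mathrm{vol}(g)=\sum_{l\in L_m}g_l .$$

Joint states, also written $u=(g,q)$, range over the compact convex set $\mathcal U$ given by the bounds above, $x_m\le a_m$, and
$$\sum_m\max_{d\in D_m}g_{md,l}\le c_l,\qquad l\in L.\tag{1}$$
Here $x_m$ is a single coordinate shared by the commodities of $m$. Flow conservation is not imposed.

Let $\phi_\sigma(z)=(z+\sigma)\ln(1+z/\sigma)-z$. For one commodity define
$$r(u)=C\sum_l\phi_{\sigma_l}(g_l)+\frac12\sum_iS_iq_i^2-Ax,$$
$$y=\nabla_gr,\qquad Q=\nabla_qr,\qquad E(u)=\langle Q,q\rangle-r(u).$$
We interpret $Q_i=S_iq_i$ as a queue length. On $\mathcal U$ we have $0\le\phi'_{\sigma_l}\le\Lambda$. So $y_0+A$ and all other $y_l$ lie in $[0,C\Lambda+1]$.

The algorithm starts at $u^0=0$, and epoch $k$ produces $u^k$. The *overflow* and the *loss* of a commodity in that epoch are
$$o^k=hBg^k-(Q^k-Q^{k-1}),\qquad \ell^k=\|(o^k)^+\|,$$
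and its *score* is
$$Z^k=A\delta+E(u^k)+\frac12\sum_{j=1}^k\ell^j.$$

*Weight adaptation:* Let $\Phi(Z)=(\sum_{d\in D_m}|Z_d|^\Lambda)^{1/\Lambda}$. Before epoch $k$, source $s_m$ sets
$$w_d^k=\left(\frac{Z_d^{k-1}}{\Phi(Z^{k-1})}\right)^{\Lambda-1},\qquad
\gamma_d^k=\begin{cases}1&\text{if }\|G_d^{k-1}\|\ge16hX^{k-1},\\0&\text{otherwise.}\end{cases}$$
We put $w^0=w^1$. Lemma 5 shows that the scores are positive. By Hölder's inequality, $\sum_dw_d^k\le|D_m|^{1/\Lambda}\le2$. The switch $\gamma$ charges a toll per hop to a commodity that occupies too much of the network.

For epoch $k$, define two functions and a vector $z$ by
$$\mathcal L(u)=\sum_{m,d}v_mw^k\langle q,Bg\rangle-\sum_mU_m(x_m),\qquad
\rho(u)=\sum_mv_m\Big[\Gamma\phi_\delta(x_m)+\sum_dw^kr(u_{md})\Big],$$
$$\langle z,u\rangle=\sum_mv_m\Big[\Gamma\phi_\delta'(x^{k-1})x+\sum_d\Big(w^{k-1}\langle y^{k-1},g\rangle+w^k\langle Q^{k-1},q\rangle-w^k\gamma^k(\mathrm{vol}(g)-hx)\Big)\Big].$$
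The operator $F=(\nabla_g\mathcal L,-\nabla_q\mathcal L)$ is monotone. The epoch approximately solves the variational inequality for $hF+\nabla\rho-z$ on $\mathcal U$, by the following fast loop.

Let $\mu=1/h$, $u(0)=u(-1)=u^{k-1}$ and $e(0)=0$. For $t=1,\dots,n$, put
$$\zeta(t)=\nabla\rho(u(t-1))+\mu z+\frac{e(t-1)}{1+\mu}.$$

*Rate control and session scheduling:* Choose $g(t)$ to minimize
$$\mathcal L(g,q(t-1))+(1+\mu)\rho(g,q(t-1))-\langle\zeta_g(t),g\rangle\tag{2}$$
over the flows allowed by $\mathcal U$. This splits into one scalar problem per source and one convex problem per link.

*Congestion price update:* Each node sets, for each commodity,
$$q_i(t)=\left[\frac{Q_i(t-1)+(Bg(t))_i+\mu Q_i^{k-1}}{(1+\mu)S_i(t)}\right]_0^1,\tag{3}$$
where the brackets denote projection onto $[0,1]$.

The correction $e(t)$ has zero price coordinates. Each commodity contributes to its flow coordinates the vector
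$$v_mw^k\Big[B^T\big(q(t-1)-q(t)\big)+\tfrac{1+\mu}2|B|^T\big(q(t-1)^2-q(t)^2\big)\Big].$$
The epoch ends with $u^k=u(n)$.

*Output:* Let $\bar x,\bar g$ be the averages over epochs $1,\dots,K$. Return
$$f_{m,l}=\max_d\bar g_{md,l},\qquad \hat x_m=\Big[\bar x_m-\max_d\|(B\bar g_{md})^+\|\Big]^+ .$$

### B. Convergence Analysis

*Theorem 2:* Under the assumptions of this section, there is a choice $n=O(h\Lambda^2)$ for which $(\hat x,f)$ is feasible and
$$\sum_mU_m(\hat x_m)\ge\sum_mU_m(x_m^*)-O\Big(\frac{\Lambda^5}{K}\Big)\sum_mv_m(x_m^*+\delta)$$
for every $h$-hop solution with rates $x^*_m\le a_m$.

We need three lemmas. The constants in $O(\cdot)$ are absolute. They do not depend on $b$, except in Lemma 4, in the verification of its hypothesis, and in the final error bound. Let $V(u',u)=r(u')-r(u)-\langle\nabla r(u),u'-u\rangle$, and define $V_\rho$ likewise from $\rho$.

*Lemma 3:* Let $u,u'$ be states of one commodity, and let $H=\sum_l(\sqrt{G_l}-\sqrt{G_l'})^2$.

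(a) If $p_i\in[0,1]$ and $\alpha>0$, then $\langle p,|B||G'-G|\rangle\le\alpha\sum_iS_i'p_i^2+2(1+1/\alpha)H$.

(b) $V(u',u)\ge(C-10)H+\frac14\sum_iS_i'(q_i'-q_i)^2$. In particular, $r$ is convex.

(c) $\frac C4\|G\|-C\delta\le V(0,u)\le(C+2)\|G\|$.

(d) If $\|G\|,\|G'\|\le P$, then both $|E(u')-E(u)-A(x'-x)|$ and $|\langle y,g'-g\rangle+A(x'-x)|$ are $O(\Lambda\min\{P,\sqrt{PV(u',u)}\})$.

*Proof:* Put $\eta_l=|\sqrt{G_l}-\sqrt{G_l'}|$. Then $|G_l'-G_l|\le2\eta_l\sqrt{G_l'}+\eta_l^2$, so
$$p_i|G'_l-G_l|\le\alpha p_i^2G_l'+(1+1/\alpha)\eta_l^2.$$
Each link meets at most two nodes, which gives (a).

Direct expansion shows that
$$V(u',u)=C\sum_l\Big(G_l'\ln\frac{G_l'}{G_l}-G_l'+G_l\Big)+\sum_i\Big(\tfrac12S_i'(q_i'-q_i)^2+(S_i'-S_i)q_i(q_i'-q_i)\Big).$$
The $l$th summand is at least $\eta_l^2$. Now (a) with $\alpha=1/4$ gives (b).

The lower bound in (c) follows from (b), $(\sqrt{G_l}-\sqrt{\sigma_l})^2\ge G_l/2-\sigma_l$ and $\|\sigma\|\le2\delta$. For the upper bound, use $V(0,u)=\langle\nabla r(u),u\rangle-r(u)$, together with $z\phi_\sigma'(z)-\phi_\sigma(z)\le z$ and $\|S\|\le2\|G\|$.

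Both quantities in (d) are $O(\Lambda\|G'-G\|+\sum_iS_i'|q_i'-q_i|)$, which is $O(\Lambda P)$. By Cauchy–Schwarz and (b), it is also $O(\Lambda\sqrt{PV(u',u)})$. ∎

The next lemma shows that the fast loop finishes in time nearly linear in $h$. Put $\theta=\delta/W^2$.

*Lemma 4:* Suppose that all $w^k_{md}\ge e^{-O(\Lambda^2)}$. For a suitable $n=O(h\Lambda^2)$, there is a vector $\xi$ with $\|\xi\|\le\theta\min_{m,d}v_mw_{md}^k$ such that
$$\langle hF(u^k)+\nabla\rho(u^k)-z+\xi,\ u-u^k\rangle\ge0\qquad\forall u\in\mathcal U.\tag{4}$$

*Proof:* The optimality conditions of (2) and (3) say that
$$\langle F(u(t))+(1+\mu)\nabla\rho(u(t))+e(t)-\zeta(t),\ u-u(t)\rangle\ge0\qquad\forall u\in\mathcal U.\tag{5}$$
Multiplying by $h$ at $t=n$ gives (4) with
$$\xi=h\Big[\nabla\rho(u(n))-\nabla\rho(u(n-1))+e(n)-\frac{e(n-1)}{1+\mu}\Big].$$
It remains to bound this vector.

Write $V_t=V_\rho(u(t),u(t-1))$. A commodity's contribution to $e(t)$ is entrywise at most $3v_mw^k|B|^T|q(t)-q(t-1)|$ in absolute value. Apply Lemma 3(a) with $u'=u(t)$ and $\alpha=1/96$, and then Lemma 3(b). Since $6\cdot97\le(C-10)/2$, we obtain
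$$|\langle e(t),u-u(t)\rangle|\le\tfrac18V_t+\tfrac12V_\rho(u,u(t))\qquad\forall u\in\mathcal U.\tag{6}$$

Let $u^\circ$ solve (4) exactly with $\xi=0$. It exists because the operator is continuous and $\mathcal U$ is compact and convex. Add (5) at $u=u^\circ$ to $\mu$ times the inequality for $u^\circ$ at $u=u(t)$. Monotonicity and the three-point identity for $V_\rho$ give
$$(1+\mu)V_\rho(u^\circ,u(t))+\langle e(t),u(t)-u^\circ\rangle+V_t\le V_\rho(u^\circ,u(t-1))+\frac{\langle e(t-1),u(t)-u^\circ\rangle}{1+\mu}.$$
Define
$$P_t=V_\rho(u^\circ,u(t))+\frac{\langle e(t),u(t)-u^\circ\rangle}{1+\mu}+\frac14V_t .$$
As $\mu\le1$, the previous inequality and (6) imply
$$(1+\mu)P_t\le P_{t-1}-\tfrac14V_{t-1}-\tfrac12V_t+|\langle e(t-1),u(t)-u(t-1)\rangle|\le P_{t-1}.$$
Also $P_t\ge V_t/8$ by (6), and $P_0\le W^{O(1)}$. Hence $V_t\le W^{O(1)}2^{-t/h}$.

All $G_l$ and $S_i$ are at least $W^{-2}$. By Lemma 3(b), every coordinate therefore changes by at most $e^{O(\Lambda^2)}2^{-t/(2h)}$ in step $t$. Since $\nabla\rho$ is $W^{O(1)}$-Lipschitz on $\mathcal U$, we get $\|\xi\|\le e^{O(\Lambda^2)}2^{-n/(2h)}$. ∎

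The price coordinates of (4) show that $o^k$ is within $\theta$, in $\ell_1$ norm, of a normal vector to the price box at $q^k$. Such a vector is positive only where $q_i^k=1$, and negative only where $q_i^k=0$. Therefore
$$h\langle q^k,Bg^k\rangle\ge\langle Q^k-Q^{k-1},q^k\rangle+\ell^k-2\theta.\tag{7}$$

We next bound the volume of every commodity, however small its weight. Write $R^k=V(0,u^k)$ and $V^k=V(u^k,u^{k-1})$.

*Lemma 5:* For large enough $b$, the hypothesis of Lemma 4 holds in every epoch. Moreover, for every commodity and $1\le k\le K$:

(a) $|\ln(X^k/X^{k-1})|=O(1/(b\Lambda^2))$;

(b) $\|G^k\|+\ell^k=O(hX^k)$;

(c) $Z^k\ge\frac12(AX^k+\sum_{j\le k}\ell^j)$;

(d) $|\ln(w^{k+1}/w^k)|\le1/(8C\Lambda)$.

*Proof:* We use induction, carrying along the bound $R^k\le\kappa hX^k$ for an absolute constant $\kappa$ chosen below. This bound and (b)–(d) hold at $k=0$, with $\ell^0=0$. By (b) and (c) for earlier epochs, all scores $Z^{k-1}$ lie between $1/(2W)$ and $W^{O(1)}$. So $w^k\ge e^{-O(\Lambda^2)}$, and (4) and (7) hold in epoch $k$.

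Divide the $x_m$ coordinate of the operator in (4) by $v_m$. The result is
$$\Gamma\ln\frac{X^k}{X^{k-1}}-A\sum_d(w_d^k-w_d^{k-1})+O(h+\Lambda).$$
It is nonpositive if $x^k>x^{k-1}$, and nonnegative if $x^k<x^{k-1}$. By (d) for $k-1$, the terms after the first are $O(A/\Lambda)$. This proves (a).

Next, test (4) at the point obtained from $u^k$ by deleting this commodity's flow on all real links. This point satisfies (1). Dividing by $v_mw^k$ gives
$$\sum_{l\in L_m}g_l^k\Big(h(B^Tq^k)_l+\gamma^k+y_l^k-\frac{w^{k-1}}{w^k}y_l^{k-1}\Big)\le\delta .$$
By (d) for $k-1$, replacing $w^{k-1}/w^k$ by one changes the sum by at most $\frac12\mathrm{vol}(g^k)$. By (a), the missing term $x^k(hq^k_{s_m}+y_0^k-y_0^{k-1})$ for link $0$ is $O(hX^k)$. Add this term, and use (7) and the identity
$$\langle\nabla r(u^k)-\nabla r(u^{k-1}),u^k\rangle=V^k+R^k-R^{k-1}.$$
We obtain
$$R^k+\ell^k+(\gamma^k-\tfrac12)\mathrm{vol}(g^k)\le R^{k-1}+O(hX^k),\tag{8}$$
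with a constant independent of $\kappa$.

If $\gamma^k=0$, Lemma 3(c) gives $R^{k-1}=O(hX^k)$ and $\mathrm{vol}(g^k)\le R^k+4\delta$. Then (8) yields $R^k+\ell^k\le\kappa_1hX^k$, with $\kappa_1$ independent of $\kappa$.

If $\gamma^k=1$, put $\beta=1/(2C+4)$. Lemma 3(c) gives $\frac12\mathrm{vol}(g^k)\ge\beta R^k-X^k$, so
$$(1+\beta)R^k+\ell^k\le R^{k-1}+\kappa_2hX^k,$$
with $\kappa_2$ independent of $\kappa$. For large $b$, (a) gives $X^{k-1}\le(1+\beta/2)X^k$.

With $\kappa=\max\{\kappa_1,2\kappa_2/\beta\}$, both cases give $R^k\le\kappa hX^k$ and $\ell^k\le2\kappa hX^k$. Now (b) follows from Lemma 3(c).

By definition,
$$Z^k=AX^k+\frac12\sum_iS^k_i(q^k_i)^2-C\sum_l\phi_{\sigma_l}(g^k_l)+\frac12\sum_{j\le k}\ell^j.$$
The negative term is $O(\Lambda hX^k)$, which proves (c) for large $b$. Finally, (a), (b) and Lemma 3(d) give
$$|Z^k-Z^{k-1}|\le A|x^k-x^{k-1}|+O(\Lambda hX^k)=O(1/(b\Lambda^2))\,Z^{k-1}.$$
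Thus each $\ln w$ changes by $O(1/(b\Lambda))$, which proves (d) for large $b$. ∎

*Proof of Theorem 2:* Let $g^*$ be the path flows of the given solution, with $g_0^*=x^*$. Then $Bg^*=0$ and $\mathrm{vol}(g^*)\le hx^*$. For each session define
$$\Omega_m=\sum_{k=1}^K\Big\{\sum_d\Big[w^kh\langle q^k,Bg^k\rangle+w^k\gamma^k(\mathrm{vol}(g^k)-hx^k)+\langle w^ky^k-w^{k-1}y^{k-1},g^k\rangle\Big]+\Gamma\big(\phi_\delta'(x^k)-\phi_\delta'(x^{k-1})\big)x^k\Big\}.$$

Test (4) at $(g^*,q^k)$ and sum over $k$. The toll on $g^*$ is nonpositive, and the other regularization terms containing $g^*$ telescope to
$$\sum_d\langle w^Ky^K-w^0y^0,g^*\rangle+\Gamma\phi_\delta'(x^K)x^*\le O(\Gamma\Lambda)x^*.$$
This is where $\sum_dw_d\le2$ removes the dependence on $|D_m|$. The errors $\xi$ contribute at most $\delta\min_mv_m$ in total. By concavity of the utilities,
$$h\sum_{k,m}\big(U_m(x_m^*)-U_m(x_m^k)\big)+\sum_mv_m\Omega_m\le O(\Gamma\Lambda)\sum_mv_m(x_m^*+\delta).\tag{9}$$

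We claim that
$$\Omega_m\ge\Phi(Z^K)-O(\Gamma\Lambda\delta).\tag{10}$$

First, the toll satisfies $\gamma^k(\mathrm{vol}(g^k)-hx^k)\ge-V^k/4$. Indeed, if it is negative, then $\|G^{k-1}\|\ge16hX^{k-1}$, while $\|G^k\|\le3hX^k\le4hX^{k-1}$. The triangle inequality gives $H\ge4hX^{k-1}$ for these two states. Lemma 3(b) then gives $V^k\ge4hx^k$.

Second, put $J^k=\langle y^{k-1},g^k-g^{k-1}\rangle$. We have the identities
$$\langle Q^k-Q^{k-1},q^k\rangle=V^k+E(u^k)-E(u^{k-1})+J^k,$$
$$\langle w^ky^k-w^{k-1}y^{k-1},g^k\rangle=w^k\langle y^k,g^k\rangle-w^{k-1}\langle y^{k-1},g^{k-1}\rangle-w^{k-1}J^k.$$
After we use (7), the terms $J^k$ appear only in $\sum_k(w^k-w^{k-1})J^k$. Since $w^0=w^1$, we may redefine $J^1=0$. With $J^{K+1}=0$, this sum equals $\sum_kw^k(J^k-J^{k+1})$. Put $\hat Z^k=Z^k-J^{k+1}$, so that $\hat Z^0=Z^0$ and $\hat Z^K=Z^K$.

Third, let $\chi^k=(x^k-x^{k-1})^2/X^k$. The Bregman divergence of $\phi_\delta$ from $x^{k-1}$ to $x^k$ is at least $(\sqrt{X^k}-\sqrt{X^{k-1}})^2\ge\chi^k/8$. Telescoping gives
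$$\sum_k\big(\phi_\delta'(x^k)-\phi_\delta'(x^{k-1})\big)x^k\ge\frac18\sum_k\chi^k+x^K-\delta\Lambda .$$
The resulting term $\Gamma x^K$ covers the boundary term $\sum_dw^K\langle y^K,g^K\rangle\ge-2Ax^K$. Together these three facts give
$$\Omega_m\ge\sum_k\langle w^k,\hat Z^k-\hat Z^{k-1}\rangle+\sum_k\Big[\sum_dw^k\big(\tfrac34V^k+\tfrac12\ell^k\big)+\tfrac\Gamma8\chi^k\Big]-O(\Gamma\Lambda\delta).\tag{11}$$

We now compare the first sum with the growth of $\Phi$. Let
$$\Delta^k=\hat Z^k-Z^{k-1}=E(u^k)-E(u^{k-1})+\tfrac12\ell^k-J^{k+1}.$$
By Lemmas 3(d) and 5, $|\Delta_d^k|\le Z_d^{k-1}/\Lambda$. For $|\tau|\le1/\Lambda$ we have $(1+\tau)^\Lambda\le1+\Lambda\tau+\Lambda^2\tau^2$. Apply this with $\tau=\Delta^k_d/Z^{k-1}_d$, and use the concavity of the $\Lambda$th root, to obtain
$$\Phi(\hat Z^k)\le\langle w^k,\hat Z^k\rangle+\Lambda\sum_dw_d^k\frac{(\Delta_d^k)^2}{Z_d^{k-1}} .$$
Hölder's inequality gives $\Phi(\hat Z^{k-1})\ge\langle w^k,\hat Z^{k-1}\rangle$.

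By Lemmas 3(d) and 5 again,
$$(\Delta^k)^2=O(X^k)\big[A^2(\chi^k+\chi^{k+1})+\Lambda^2h(V^k+V^{k+1})+h\ell^k\big],$$
where terms with index $K+1$ are zero. Since $Z^{k-1}\ge AX^{k-1}/2$,
$$\Lambda\frac{(\Delta^k)^2}{Z^{k-1}}=O(1/b)\big[\Gamma(\chi^k+\chi^{k+1})+V^k+V^{k+1}+\ell^k\big].$$
Recall that $w^k\le2w^{k+1}$ and $\sum_dw^k_d\le2$. For large $b$, the second sum in (11) therefore absorbs all these quadratic terms. As $\Phi(Z^0)\le2A\delta$, claim (10) follows.

It remains to examine the output. By convexity, $f$ respects the capacities. For a set $Y\subseteq N_m\setminus\{d\}$ containing $s_m$, summing $(B\bar g)_i$ over $Y$ shows that the flow $\bar g$ leaving $Y$ is at least $\bar x-\|(B\bar g)^+\|$. By the max-flow min-cut theorem, $f_m$ can carry $\hat x_m$ to $d$. So the output is feasible.

Finally, $hKB\bar g=Q^K+\sum_ko^k$. By Lemma 5,
$$hK\|(B\bar g)^+\|\le2\|G^K\|+\sum_k\ell^k\le2Z_d^K\le2\Phi(Z^K).$$
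Since $U_m'\le v_m/2$, it follows that
$$U_m(\hat x_m)\ge\frac1K\sum_kU_m(x_m^k)-\frac{v_m\Phi(Z^K)}{hK}.$$
Combine this with (9) and (10), and note that $\Gamma\Lambda/h=b^2\Lambda^5$. ∎

### C. Implementation of Price Feedback

Each source first builds a breadth-first tree of $N_m$, of depth at most $h$. A step of the fast loop takes two rounds. In the first, the tail of each link solves its part of (2) and reports the flows to the head. In the second, nodes apply (3) and report their prices to their neighbors.

The quantities $E$, $\ell$, $\|G\|$ and $\|(B\bar g)^+\|$ are sums of local terms. They are added up along the tree, and $w,\gamma$ are sent back down it, in $O(h)$ rounds per epoch. The total is $O(Kh\Lambda^2)$ rounds. In each round a link carries $O(1)$ numbers per commodity, the same order as in the back-pressure algorithm of [1]. Every schedule $g(t)$ satisfies (1).

## V. GENERAL UTILITY FUNCTIONS

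We now obtain a relative guarantee by splitting each session into layers.

*Theorem 6:* Let $0<\epsilon<1$. Let $W\ge2$ be a known bound on $|N|$, $|L|$, $\sum_m|D_m|$, $h$ and $1/\epsilon$, and suppose that $1\le c_l\le W$.

(a) Suppose that each $U_m$ is nonnegative, nondecreasing, concave and continuous on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and satisfies $1/W\le U_m(1)\le W$. Then a feasible solution of utility at least $(1-\epsilon)\mathrm{OPT}_h$ can be computed deterministically in $O(h\epsilon^{-1}\log^7W)$ rounds.

(b) Suppose that $U_m(x)=\beta_m\ln x$ with $1/W\le\beta_m\le W$, and that every destination is reachable within $h$ permitted links. Then a feasible solution of utility at least $\mathrm{OPT}_h-\epsilon\sum_m\beta_m$ can be computed deterministically in $O(h\epsilon^{-1}\log^8W)$ rounds.

In both cases a link carries $O(\log W)$ numbers per commodity per round.

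*Proof:* In case (a), a session with a destination outside $N_m$ has rate zero in every $h$-hop solution. Its source detects this on the tree, and we discard it.

Reserve $a_0=\epsilon/(4W)$ for each remaining session on each of its links. This supports rate $a_0$ and leaves at least $(1-\epsilon/4)c_l$ free. Put $a_j=2^ja_0$, and choose $J=O(\log W)$ with $a_J\ge a_0+W^2$. No feasible rate exceeds $W^2$.

For $0\le j<J$, create a separate session, called layer $j$, with the same source and destinations. Give it rate limit $a_j$, utility $U_m(a_j+x)-U_m(a_j)$, and slope parameter $v_{mj}=2U_m'(a_j)+W^{-5}$. Run Section IV on the layers and the free capacity, with $\delta=a_0/J$. For the values of $K$ below, all its parameters are at most $W^{O(1)}$, so $\Lambda=O(\log W)$.

Add the rates and physical flows of the layers to the reservation. The result is feasible. By concavity, its rate $\hat x_m$ has utility at least $U_m(a_0)$ plus the utilities of the layers.

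Given an $h$-hop solution $x^*$, let $x_m^\circ=a_0+(1-\epsilon/4)x_m^*$. Fill the layers in order with rates $x^*_{mj}$ summing to $x_m^\circ-a_0$, and divide the flows proportionally. This is an $h$-hop solution for the layers, in which session $m$ gains $U_m(x_m^\circ)-U_m(a_0)$.

Every nonempty layer has $a_j\le x_m^\circ$, and $a_jU_m'(a_j)\le2(U_m(a_j)-U_m(a_j/2))$. Telescoping, and using $J\delta=a_0$, we get
$$\sum_jv_{mj}(x_{mj}^*+\delta)\le8\big(U_m(x_m^\circ)-U_m(a_0/2)\big)+2W^{-3}.\tag{12}$$

In case (a), $U_m(x_m^\circ)\ge a_0U_m(1)\ge W^{-3}/4$. So the right side of (12) is at most $16U_m(x_m^\circ)$. With $K=O(\Lambda^5/\epsilon)$, Theorem 2 gives
$$\sum_mU_m(\hat x_m)\ge(1-\epsilon/2)\sum_mU_m(x_m^\circ).$$
Concavity and nonnegativity give $U_m(x_m^\circ)\ge(1-\epsilon/4)U_m(x_m^*)$, which proves (a).

In case (b), the right side of (12) is $O(\beta_m\Lambda)$, and $U_m(x_m^\circ)\ge U_m(x_m^*)-\epsilon\beta_m/2$. So $K=O(\Lambda^6/\epsilon)$ suffices. ∎

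## VI. A LOWER BOUND

The following example uses the standard indistinguishability argument on a line.

*Theorem 7:* Let $h\ge2$ and $0<\epsilon\le1/40$. Consider a possibly randomized algorithm, with unlimited messages, that always outputs a feasible solution and has expected utility at least $(1-\epsilon)\mathrm{OPT}_h$. It needs at least $h/(40\epsilon)$ rounds on some instance of Theorem 6(a) with $W=O(h/\epsilon)$ and strictly concave utilities.

*Proof:* Let $n=\lfloor1/(8\epsilon)\rfloor$. Take a directed line with unit capacities. For $0\le j\le2n+1$, let session $j$ go from node $j(h-1)$ to node $j(h-1)+h$. Consecutive sessions share one link, and other pairs share none. Every session has utility $U(x)=\beta\ln(1+x/\beta)$, where $\beta=2(n+1)$. Thus $U(x)\le x$ and $U(1)\ge1-1/(4n+4)$.

Instance $I_0$ contains sessions $0,\dots,2n$, and instance $I_1$ contains sessions $1,\dots,2n+1$. Their inputs differ only at nodes at distance at least $(n-2)(h-1)\ge h/(40\epsilon)$ from the sources of sessions $n$ and $n+1$. With fewer rounds, the rates of these two sessions have the same distributions in both instances.

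Since $x_n+x_{n+1}\le1$, some $j\in\{n,n+1\}$ has $\mathbb Ex_j\le1/2$. Choose $I_0$ if $j$ is even and $I_1$ otherwise. The other sessions of that instance form $n$ consecutive pairs, so the expected utility is at most $n+1/2$. Serving the $n+1$ sessions with the parity of $j$ gives utility at least $n+3/4$. The ratio is at most $1-1/(4n+3)<1-\epsilon$. ∎

## VII. SOME FURTHER REMARKS

Theorem 2 also holds for utility minus link cost. Let $\Psi(g)$ be a sum of continuous, convex, nondecreasing functions of the link loads in (1), and add it to (2). The left side of (4) then gains $h(\Psi(g)-\Psi(g^k))$. The cost terms cancel in the proof of Lemma 4. In Lemma 5, deleting a commodity's flow cannot increase the cost. In the proof of Theorem 2, convexity gives $\Psi(\bar g)\le K^{-1}\sum_k\Psi(g^k)$. The error term is unchanged.

The asymptotic convergence of the rates in [1, Theorem 5] is recovered, for the utilities of Theorem 6, by taking $h=|N|-1$ and restarting with $\epsilon$ halved and $W$ doubled. The feasible rates form a compact convex set. So for strictly concave utilities, the outputs converge to the unique optimal rates.

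Our bounds have some limitations. The output is a time average, and the algorithm must be given $h$. The constants are large and have not been tuned by simulation. We count real numbers rather than bits, and we do not treat asynchronous updates or coding across sessions.

## VIII. CONCLUSIONS

We have shown that, for the utilities and communication model above, rate control for multicast with network coding takes $h/\epsilon$ rounds up to logarithmic factors. Additional nodes, sessions and destinations affect only those factors. It remains open to close the logarithmic gap between Theorems 6 and 7, and to attain the same bound with a single timescale.
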